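\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Variance inflation under Conditional CRPS: tight exponential bounds for Gaussian fits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Variance inflation under Conditional CRPS}
\institute{}
\maketitle

\begin{abstract}
Roordink and Hess introduced Conditional CRPS (CCRPS) to avoid the oversized variances that maximum likelihood estimation (MLE) can produce in multivariate regression. We determine how far CCRPS itself can overestimate a variance when a Gaussian is fitted, with unlimited data, to a non-Gaussian target of dimension $d\ge3$. Among the CCRPS variants that are strictly proper for Gaussians, the worst-case ratio of fitted to true variance, over all directions, is finite only for a single chain of conditionals. For a chain it is $\Theta(4^d)$, whereas for MLE it is $1$.

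The lower bound for chains extends to Gaussian mixtures with any fixed number of components. For the pairwise variant that Roordink and Hess train with, the ratio of the Gaussian fit is unbounded for $d\ge4$, even on standardized targets. Finally, a chain built from any regular, strictly proper, symmetric location-scale score either reproduces MLE or inflates the variance exponentially on some target whose successive conditionals are all nearly standard normal.
\end{abstract}

\section{Introduction}
A distributional regression model maps an input to a probability distribution for a target vector $Y\in\R^d$. The predicted distribution usually comes from a parametric family, such as the Gaussians, and the true one usually does not. The loss function then decides which member of the family is learned. For Gaussians, Maximum Likelihood Estimation (MLE) learns the true mean and covariance. A few outliers can therefore make its predictions very wide, and in the univariate case the Continuous Ranked Probability Score (CRPS) is a popular, more robust alternative~\cite{gebetsberger}.

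Roordink and Hess~\cite{rh} carry this idea to the multivariate domain. Their Conditional CRPS (CCRPS) adds up the CRPS of a chosen list of univariate conditionals. They prove that it is strictly proper, for discrete and for absolutely continuous distributions, whenever the list contains a chain-rule factorization. They also report sharper predictions with retained calibration. CCRPS has since been adopted as a benchmark metric~\cite{bench}, and a related one-step CRPS loss is used to train dynamics models~\cite{gibbs}.

However, propriety describes the fit only when the true distribution is in the model family. The problem of oversized variances arises when it is not. For that case we know of no bound on the covariance that CCRPS learns. We ask for the best such bound that any choice of conditionals can give.

The closest earlier work is in signal processing. Linear predictors fitted in a non-Euclidean norm can be unstable, and for $\ell_p$ norms their roots lie in a disk of radius two~\cite{knockaert,giacobello}. The same factor two drives our upper bound, much as a factor two drives Wilkinson's growth bound for Gaussian elimination~\cite{wilkinson}. Those results do not treat predictive variances or general lists of conditionals. Robust scatter estimates are known to lack structural properties of the covariance~\cite{nordhausen}. Error amplification in misspecified autoregressive models has been studied in Hellinger distance, with factors polynomial in the sequence length~\cite{rohatgi,jiang}.

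\paragraph{Contributions}
All results concern minimizers of the expected score.
\begin{enumerate}
\item We show that a Gaussian fitted with a chain of conditionals overestimates variance by a factor $\Theta(4^d)$ in the worst case.
\item We show that no other list does better. For $d\ge3$, every other list that is strictly proper for Gaussians has an infinite worst case.
\item We examine three possible repairs: standardizing the targets, fitting mixtures with a chain, and building the chain from another regular univariate score. Exponential lower bounds remain, except for scores whose derivative in the mean is a polynomial of degree at most two, as for MLE.
\end{enumerate}

\section{Variance Inflation}
Throughout, $P$ is a distribution on $\R^d$ with a finite, positive definite covariance matrix $\Sigma_P$. It stands for the law of the target at one input, so that we study what a regression model of unlimited capacity learns from unlimited data. The predictions $Q$ are nondegenerate Gaussians, except in Section~\ref{sec:mix}. We write $\varphi$ and $\Phi$ for the standard normal density and CDF, and $Z$ for an independent standard normal variable.

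\subsection{Conditional CRPS}
A univariate prediction with CDF $F$ has $\mathrm{CRPS}(F,y)=\int(F(z)-\mathbf 1(y\le z))^2dz$; see~\cite{gr}. A \emph{term} is a pair $(v,\C)$ of a target index $v$ and a set $\C\subseteq\{1,\dots,d\}\setminus\{v\}$. A \emph{specification} $\T$ is a set of terms. The expected CCRPS~\cite{rh} is
\begin{equation}
L_\T(Q,P)=\sum_{(v,\C)\in\T}\E_{y\sim P}\big[\mathrm{CRPS}(Q(Y_v\mid Y_\C=y_\C),y_v)\big].
\end{equation}
We call $\T$ \emph{admissible} if this score is strictly proper for Gaussians. A \emph{chain} is the specification $\{(j,\{1,\dots,j-1\})\}_{j=1}^d$, up to relabeling the coordinates. The networks of~\cite{rh} use the pairwise specification $\T_0=\{(i,\emptyset)\}_i\cup\{(i,\{j\})\}_{i\ne j}$. Both are admissible.

As a first example, let $d=1$ and let $P$ be uniform on $\{-1,1\}$. MLE returns the variance $1$, while CRPS returns $1/\ln2\approx1.44$. Hence CRPS can predict a wider distribution than MLE. The following definition measures this effect, also when the optimal score is not attained.

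\begin{definition}[Variance inflation]\label{def:infl}
The inflation $I_\T(P)$ is the infimum of all $K>0$ such that
\begin{equation}
\inf\{L_\T(Q,P):\Sigma_Q\preceq K\Sigma_P\}=\inf_Q L_\T(Q,P),
\end{equation}
with $\inf\emptyset=\infty$. The worst-case inflation is $I_\T=\sup_PI_\T(P)$.
\end{definition}
If $I_\T(P)>K$, then \emph{every} prediction whose score is close enough to optimal gives some linear combination $u^\top Y$ more than $K$ times its true variance. With the Logarithmic Score in place of CRPS, every admissible specification has inflation exactly $1$, since the expected score then depends only on the first two moments of $P$.

\subsection{Chains}
For a chain, we determine the worst case up to a constant factor. Let
\begin{equation}
K_d=1+2\,(2^{d-2}-1)^2 .
\end{equation}

\begin{theorem}[Inflation of a chain]\label{thm:chain}
Let $d\ge3$ and let $\T$ be a chain. Then
\begin{equation}
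K_d\le I_\T\le\frac{4^d-1}{3\ln2}.
\end{equation}
Moreover, for all $K<K_d$ and all small enough $\eps>0$, there is a distribution $P=(1-\eps)P_0+\eps P_1$, with $P_0$ Gaussian, such that the last coordinate of the chain is $\N(0,1)$ under both $P_0$ and $P_1$, but has variance above $K$ under the unique fit.
\end{theorem}
The inflated coordinate has no outliers. It therefore does not matter whether the fit is compared with $P$ or with its uncontaminated part. Table~\ref{tab:bounds} lists some values of the bounds.

The theorem follows from the observation that Gaussian CRPS regression is a nearest-point projection in a non-Euclidean norm. Such a projection at most doubles the length of a vector. Rare outliers give the norm an $\ell_1$ component, in which the doubling can be repeated at every step. Formal proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{table}[t]
\centering
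\caption{Bounds on the worst-case inflation of a chain, for the target dimensions $d\ge3$ that occur in the experiments of~\cite{rh}.}\label{tab:bounds}
\begin{tabular}{l@{\quad}r@{\quad}r@{\quad}r@{\quad}r}
\toprule
$d$ & 5 & 6 & 8 & 48\\
\midrule
Lower bound & 99 & 451 & 7939 & $9.9\cdot10^{27}$\\
Upper bound & 492 & 1970 & 31516 & $3.9\cdot10^{28}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Specifications}
A chain scores the marginal of only one coordinate. One might hope to do better by adding all marginals, by combining several orderings, or by conditioning each coordinate on all others. In the worst case, each of these does worse.

\begin{theorem}[Only chains have bounded inflation]\label{thm:only}
Let $d\ge3$ and let $\T$ be admissible. Then $I_\T<\infty$ if and only if $\T$ is a chain. Hence the smallest worst-case inflation of any admissible specification is $\Theta(4^d)$.
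\end{theorem}
Thus, containing a chain suffices for the strict propriety theorem of~\cite{rh}, but a single additional term destroys the upper bound of Theorem~\ref{thm:chain}. To prove this, we show that every admissible non-chain contains one of four patterns on at most three coordinates, and we construct a distribution for each pattern. The proof is in Appendix~\ref{app:only}.

\section{Possible Repairs}
\subsection{Standardized Targets}
When two terms share a target, the proof of Theorem~\ref{thm:only} gives that coordinate a much larger scale than the others. We therefore also consider \emph{standardized} distributions, in which every coordinate has variance one.

\begin{theorem}[Inflation on standardized targets]\label{thm:std}
The supremum of $I_\T(P)$ over standardized $P$ is
\begin{enumerate}
\item[(a)] infinite, if $\T=\T_0$ and $d\ge4$;
\item[(b)] at least $K_d$, if $\T$ contains a chain and $d\ge3$.
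\end{enumerate}
\end{theorem}
In (a), the sum of four coordinates is almost constant, and the pairwise terms do not detect this. In (b), the coordinates are values of one random polynomial at nearby points, so that all $d!$ orderings reduce to the same bad chain. This covers the specification consisting of all terms. The proof is in Appendix~\ref{app:std}.

\subsection{Gaussian Mixtures}\label{sec:mix}
Roordink and Hess also predict mixtures of Gaussians. A fixed number of components does not remove the lower bound.

\begin{theorem}[Inflation of mixtures]\label{thm:mix}
Let $d\ge3$, $m\ge1$, and let $\T$ be a chain. If $Q$ ranges over mixtures of $m$ nondegenerate Gaussians in Definition~\ref{def:infl}, then $I_\T\ge K_d$.
\end{theorem}
We take $m$ distant copies of the distribution from Theorem~\ref{thm:chain} and rescale the coordinates so that each component must fit one copy. The proof is in Appendix~\ref{app:mix}.

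\subsection{Other Univariate Scoring Rules}
Finally, we replace CRPS in a chain by another univariate score $S$. Write $s(\mu,\sigma,y)=S(\N(\mu,\sigma^2),y)$ and $D(\mu,\sigma)=\E[s(\mu,\sigma,Z)-s(0,1,Z)]$. We call $S$ \emph{regular} if, for some constant $A>0$:
\begin{itemize}
\item[(R1)] $s$ is three times continuously differentiable in $(\mu,\sigma)$, and $s$ and these derivatives grow at most polynomially in $(\mu,y)$, locally uniformly in $\sigma>0$;
\item[(R2)] $D(\mu,\sigma)\ge A^{-1}\min\{1,\mu^2+(\sigma-1)^2\}$;
\item[(R3)] $\E|s(\mu,\sigma,Z)|\le A(1+D(\mu,\sigma))$.
\end{itemize}
CRPS is regular, and convexity is not required. We call $P$ \emph{$\eps$-normal} if the conditional law of each $Y_j$ given $Y_1,\dots,Y_{j-1}$ has mean $0$, variance $1$, and a density between $(1-\eps)\varphi$ and $(1+\eps)\varphi$. For such a distribution, MLE returns $\N(0,I)$.

\begin{theorem}[Inflation without heavy tails]\label{thm:scores}
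Let $S$ be regular, and suppose that $y\mapsto\partial_\mu s(0,1,y)$ is not almost everywhere equal to a polynomial of degree at most two. There are $\eps_0,c,C>0$, depending only on $S$, such that the following holds for $0<\eps\le\eps_0$ and $d\ge2$. For every $\eps$-normal $P$, the chain built from $S$ has a unique Gaussian fit $Q$, and $\Sigma_Q\preceq4d(1+C\eps^2)^dI$. For some $\eps$-normal $P$, all of whose coordinates are exactly $\N(0,1)$,
\begin{equation}
\Var_Q(Y_d)\ge c\eps^2(1+c\eps^2)^{d-2}.
\end{equation}
\end{theorem}
Each fitted regression vector has an error of order $\eps$, and we align all these errors with the direction in which the fitted variance is already growing. The proof is in Appendix~\ref{app:scores}.

The theorem applies to CRPS. More generally, consider a regular symmetric location-scale score $s=u(\sigma)\rho((y-\mu)/\sigma)+v(\sigma)$, with $u>0$ and $\rho$ even, that is strictly proper for Gaussians. Since $\rho'$ is odd, the hypothesis fails only if $\rho$ is quadratic. In that case the expected score depends only on the first two moments of $P$, and the fit is that of MLE. Hence every such score either reproduces MLE or has exponential inflation.

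\section{Conclusion}
For Gaussian predictions and $d\ge3$, the best variance guarantee that an admissible CCRPS variant can offer is a factor $\Theta(4^d)$, and only chains offer any guarantee. In a chain, exponential inflation also occurs for mixtures, and for targets whose successive conditionals are nearly normal.

These are worst-case results, and they do not contradict the good performance measured in~\cite{rh}. They show that such performance depends on the data, so the variances of a CCRPS model should be checked separately. We leave open the exact constant in Theorem~\ref{thm:chain}, the pair of full conditionals in dimension two, and the inflation of the Energy Score.

\begin{thebibliography}{99}
\bibitem{gibbs} Brunzema, P., Hose, H., Trimpe, S.: Gibbs variational last layers for long-horizon dynamics learning. arXiv:2611.02891 (2026)
\bibitem{burkholder} Burkholder, D.L.: Distribution function inequalities for martingales. Ann. Probab. \textbf{1}(1), 19--42 (1973)
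\bibitem{gebetsberger} Gebetsberger, M., Messner, J.W., Mayr, G.J., Zeileis, A.: Estimation methods for nonhomogeneous regression models: minimum continuous ranked probability score versus maximum likelihood. Mon. Weather Rev. \textbf{146}(12), 4323--4338 (2018)
\bibitem{giacobello} Giacobello, D., Christensen, M.G., Jensen, T.L., Murthi, M.N., Jensen, S.H., Moonen, M.: Stable 1-norm error minimization based linear predictors for speech modeling. IEEE/ACM Trans. Audio Speech Lang. Process. \textbf{22}(5), 912--922 (2014)
\bibitem{gr} Gneiting, T., Raftery, A.E.: Strictly proper scoring rules, prediction, and estimation. J. Am. Stat. Assoc. \textbf{102}(477), 359--378 (2007)
\bibitem{emos} Gneiting, T., Raftery, A.E., Westveld, A.H., Goldman, T.: Calibrated probabilistic forecasting using ensemble model output statistics and minimum CRPS estimation. Mon. Weather Rev. \textbf{133}(5), 1098--1118 (2005)
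\bibitem{huber} Huber, P.J.: Robust Statistics. Wiley (1981)
\bibitem{jiang} Jiang, T., Zhang, H., Li, Y., Cai, S.: Square-root error amplification in proper autoregressive learning. arXiv:2611.40738 (2026)
\bibitem{knockaert} Knockaert, L.: Stability of linear predictors and numerical range of shift operators in normed spaces. IEEE Trans. Inf. Theory \textbf{38}(5), 1483--1486 (1992)
\bibitem{bench} Landsgesell, J., Knoll, P., Wenzel, T., Niepert, M.: Multivariate ScoringBench: benchmarking multivariate joint distributional regression. arXiv:2612.28489 (2026)
\bibitem{nordhausen} Nordhausen, K., Tyler, D.E.: A cautionary note on robust covariance plug-in methods. Biometrika \textbf{102}(3), 573--588 (2015)
\bibitem{rohatgi} Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., Foster, D.J.: Computational-statistical tradeoffs at the next-token prediction barrier: autoregressive and imitation learning under misspecification. In: COLT (2025)
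\bibitem{rh} Roordink, D., Hess, S.: Scoring rule nets: beyond mean target prediction in multivariate regression. arXiv:2409.14456 (2024)
\bibitem{wilkinson} Wilkinson, J.H.: Error analysis of direct methods of matrix inversion. J. ACM \textbf{8}(3), 281--330 (1961)
\end{thebibliography}

\appendix
\section{Proofs}
We first collect some helper facts. Let $\psi=2\Phi-1$ and $\chi(r)=\sqrt{2/\pi}\,(e^{-r^2/2}-2^{-1/2})$. By~\cite{emos}, $\mathrm{CRPS}(\N(\mu,\sigma^2),y)=G(y-\mu,\sigma)$, where
\begin{equation}\label{eq:G}
G(x,\sigma)=\E|x+\sigma Z|-\sigma/\sqrt\pi=x\psi(r)+\sigma\chi(r),\qquad r=x/\sigma.
\end{equation}
Put $G(x,0)=|x|$. Then $G$ is continuous, convex, positively homogeneous, even in $x$, and positive away from the origin. For $\sigma>0$, its gradient is $(\psi(r),\chi(r))$ and its Hessian is $2\sigma^{-1}\varphi(r)(1,-r)^\top(1,-r)$.

Under a Gaussian, the conditional of a term $t=(v,\C)$ has the form $\N(a+b^\top y_\C,\sigma^2)$, and the term contributes
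\[
\ell_t(a,b,\sigma)=\E_P\,G(Y_v-a-b^\top Y_\C,\sigma).
\]
On $\{\sigma\ge0\}$ this function is continuous and convex. It is coercive, since $\Sigma_P$ is positive definite and $G$ dominates a multiple of $|x|+\sigma$.

We call $P$ \emph{symmetric} if $Y$ and $-Y$ have the same law. A linear form $r$ in $Y_v$ and $Y_\C$ \emph{solves} the term $(v,\C)$ if
\begin{equation}\label{eq:solve}
\E_P\,e^{-r^2/2}=2^{-1/2},\qquad \E_P[\psi(r)Y_w]=0\ \text{ for } w\in\C.
\end{equation}
The first equation holds, in particular, if $r\sim\N(0,1)$. A positive semidefinite matrix $\Sigma$, viewed as a covariance matrix for $Y$, \emph{matches} this solution if
\begin{equation}\label{eq:match}
\Var_\Sigma(r)=1,\qquad\Cov_\Sigma(r,Y_w)=0\ \text{ for } w\in\C.
\end{equation}

\begin{lemma}[Solved terms]\label{lem:solve}
Let $P$ be symmetric.
\begin{enumerate}
\item[(a)] A solution of $t$ has the form $\pm(Y_v-b^\top Y_\C)/\sigma$, where $(0,b,\sigma)$ is the unique minimizer of $\ell_t$. If $P$ has a density, every term has a solution.
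\item[(b)] Suppose that all terms of a specification $\mathcal S$ have solutions, and that the infimum of $L_{\mathcal S}(Q,P)$ over $\Sigma_Q\preceq K\Sigma_P$ equals $\sum_{t\in\mathcal S}\min\ell_t$. Then some positive semidefinite $\Sigma'\preceq K\Sigma_P$ matches all these solutions.
\item[(c)] Suppose that $\T$ is admissible and a positive definite $\Sigma$ matches solutions of all its terms. Then $\N(0,\Sigma)$ is the unique fit, and $I_\T(P)=\max_{u\ne0}u^\top\Sigma u/u^\top\Sigma_Pu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A solution involves $Y_v$, since otherwise $\E[\psi(r)r]=0$ and $r=0$. Equation~\eqref{eq:solve} and symmetry say that $\nabla\ell_t(0,b,\sigma)=0$. For $\sigma>0$ the Hessian of $\ell_t$ is positive definite, because $1$, $Y_\C$ and the residual are linearly independent. This gives uniqueness. If $P$ has a density, then $\partial_\sigma\ell_t=-1/\sqrt\pi$ at $\sigma=0$. The minimizer then has $\sigma>0$, is unique, and has $a=0$ by symmetry, so it gives a solution.

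(b) Along a constrained minimizing sequence, the parameters of each term converge to its unique minimizer. Any subsequential limit of the covariance matrices then satisfies~\eqref{eq:match}.

(c) The prediction $\N(0,\Sigma)$ minimizes every term, so it is optimal, and it is unique by admissibility. If $\Sigma'$ is as in (b), then $(\Sigma+\Sigma')/2$ is positive definite and also satisfies~\eqref{eq:match}. It is therefore optimal too, and $\Sigma'=\Sigma$.\qed
\end{proof}
We will use three further observations.

\emph{Padding.} A symmetric example on a set $J$ of coordinates extends to $\R^d$ by adding independent $\N(0,1)$ coordinates. A term $(v,\C)$ with $v\in J$ is solved by the solution of $(v,\C\cap J)$, and a term with $v\notin J$ is solved by $Y_v$. A matching matrix is extended by an identity block.

\emph{Rescaling.} Multiplying $Y_v$ by $\lambda>0$, under both $P$ and $Q$, multiplies the terms with target $v$ by $\lambda$. It does not affect the other terms, the relation $\Sigma_Q\preceq K\Sigma_P$, or Equations~\eqref{eq:solve} and~\eqref{eq:match}.

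\emph{Convex limits.} Suppose that convex functions on a closed half-space converge locally uniformly to a continuous function with a unique minimizer. Then their infima converge to its minimum, and all sequences of $o(1)$-minimizers converge to its minimizer. Indeed, on a small sphere around the minimizer the limit exceeds its minimum by a positive margin, and convexity extends this margin outward.

\subsection{Upper bound for chains}\label{app:upper}
For an affine function $V$ of $Y$, define $\|V\|_G=\min_{\sigma\ge0}\E\,G(V,\sigma)$. Minimizing a jointly convex loss over the scale in this way goes back to Huber~\cite{huber}. Since $G$ is sublinear and even in $x$, the triangle inequality holds and $\|\alpha V\|_G=|\alpha|\|V\|_G$. Let $t_0=\sqrt{\ln2}$, the positive zero of $\chi$.

\begin{lemma}[Comparison of scales]\label{lem:norm}
If $\sigma$ attains the minimum that defines $\|V\|_G$, then
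\[
t_0\psi(t_0)\,\sigma\le\|V\|_G\le\psi(t_0)\,(\E V^2)^{1/2}.
\]
\end{lemma}
\begin{proof}
The map $z\mapsto G(\sqrt z,\sigma')$ is concave for $\sigma'>0$, since $\psi(r)/r$ decreases on $r>0$. With $\nu=(\E V^2)^{1/2}$, Jensen's inequality gives $\|V\|_G\le G(\nu,\nu/t_0)=\nu\psi(t_0)$.

For the first inequality, assume $\sigma>0$ and put $r=V/\sigma$. Stationarity gives $\E\chi(r)=0$, so $\E e^{-r^2/2}=e^{-t_0^2/2}$ and $\|V\|_G=\sigma\E[r\psi(r)]$. As a function of $w=e^{-r^2/2}$, the quantity $r\psi(r)$ has derivative
\[
-\sqrt{2/\pi}\,\Big(1+\int_0^1e^{r^2(1-z^2)/2}dz\Big),
\]
which increases with $w$. It is therefore convex in $w$, and Jensen's inequality gives $\E[r\psi(r)]\ge t_0\psi(t_0)$.\qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:chain}]
The parameters of the $d$ terms of a chain can be chosen independently. Let $(a_j,b_j,\sigma_j)$ minimize the $j$th term, allowing $\sigma_j=0$, and put $R_j=Y_j-a_j-b_j^\top Y_{<j}$. Then $R_j$ has the smallest norm in $R_j+\operatorname{span}(1,Y_{<j})$. For $u\in\R^d$, write
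\[
u^\top(Y-\E Y)=V_d,\qquad V_j=\alpha_0+\sum_{i\le j}\alpha_iR_i.
\]
Minimality gives $\|\alpha_jR_j\|_G\le\|V_j\|_G$. Hence $\|V_{j-1}\|_G\le2\|V_j\|_G$, and $\|\alpha_jR_j\|_G\le2^{d-j}\|V_d\|_G$. By Lemma~\ref{lem:norm},
\[
\alpha_j^2\sigma_j^2\le4^{d-j}\,u^\top\Sigma_Pu/\ln2.
\]
Under the fitted Gaussian, the $R_j$ are independent with variances $\sigma_j^2$. Summing over $j$ therefore bounds the fitted variance of $u^\top Y$ as claimed. If some $\sigma_j=0$, we obtain a nondegenerate minimizing sequence by using $\sigma_j+\delta$ with $\delta\downarrow0$.\qed
\end{proof}

\subsection{Lower bound for chains}\label{app:lower}
\begin{proof}[of the remainder of Theorem~\ref{thm:chain}]
Let $Z_1,\dots,Z_d$ be independent standard normal variables. Independently, let $B_3=\dots=B_d=0$ with probability $1-\eps$. Otherwise, one uniformly chosen $B_j$ equals $\pm(d-2)/(\eps\sqrt\pi)$, with a fair sign, and the others are zero. Put $X_1=Z_1$, $X_2=Z_2$, and $X_j=\eps Z_j+B_j$ for $j\ge3$. For $\lambda\in(0,1)$, let
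\[
c_2=\lambda^2(2^{d-2}-1),\qquad c_j=\lambda2^{d-j}\ \ (j\ge3),\qquad Y_j=X_1-\sum_{i>j}c_iX_i.
\]
The law $P$ of $Y$ is symmetric, has a density, and is of the stated form, with $Y_d=Z_1$. By Lemma~\ref{lem:solve}, the fit is unique and centered. Note that
\begin{equation}\label{eq:c}
c_2<\sum_{i>2}c_i,\qquad c_j<1+\sum_{i>j}c_i\quad(j\ge3).
\end{equation}
As $\eps\to0$, Equation~\eqref{eq:G} gives, locally uniformly in $(x,\sigma)$,
\[
\sqrt\pi\,\E\,G(x^\top X,\sigma)\to\sqrt{2(x_1^2+x_2^2+\sigma^2)}-\sigma+\sum_{i\ge3}|x_i|.
\]
For fixed $x$, the limit is uniquely minimized by $\sigma=(x_1^2+x_2^2)^{1/2}$. Its minimum is $n(x)=(x_1^2+x_2^2)^{1/2}+\sum_{i\ge3}|x_i|$.

For $j\ge2$, the residuals $Y_j-b^\top Y_{<j}$ are exactly the forms
\[
c_jX_j+zY_{j-1}+\sum_{2\le i<j}x_iX_i=zX_1+\sum_{2\le i<j}x_iX_i+(1-z)c_jX_j-z\sum_{i>j}c_iX_i,
\]
with free $z$ and $x_i$. For $j\ge3$, their value of $n$ is at least $|1-z|c_j+|z|(1+\sum_{i>j}c_i)$, with equality only if all free $x_i$ vanish. For $j=2$, it is at least $|1-z|c_2+|z|\sum_{i>2}c_i$. By~\eqref{eq:c}, the unique minimizer in both cases is $c_jX_j=Y_j-Y_{j-1}$.

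By convex limits, the fit converges to the random walk whose increments have variances $\sigma_1^2=1+c_2^2$, $\sigma_2^2=c_2^2$, and $\sigma_j^2=0$ for $j\ge3$. The fitted variance of $Y_d$ thus tends to $1+2c_2^2$, which exceeds $K$ for $\lambda$ close to $1$. Lemma~\ref{lem:solve}(c) gives $I_\T(P)>K$.\qed
\end{proof}

\subsection{Unbounded inflation of other specifications}\label{app:only}
Theorem~\ref{thm:only} follows from Theorem~\ref{thm:chain} and the next two lemmas. All examples are padded to dimension $d$.

\begin{lemma}[Repeated targets]
If two terms of $\T$ have the same target, then $I_\T=\infty$.
\end{lemma}
\begin{proof}
Let $\mathcal S$ consist of all terms with the repeated target $v$. Choose an index $w$ on which some, but not all, of them condition. Let $W=Ze^{-Z^2/2}-\kappa\psi(Z)$, with $\kappa$ chosen so that $\E[\psi(Z)W]=0$. This is a bounded, odd, nonzero function of $Z$. Put $Y_w=W$ and $Y_v=Z+bW$, with $b>0$ small.

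The terms of $\mathcal S$ that condition on $w$ are solved by $Z$. The others are solved by $Y_v/\sigma(b)$, where $\E\exp(-Y_v^2/2\sigma(b)^2)=2^{-1/2}$. We have $\sigma(0)=1$, and implicit differentiation gives
\[
\sigma'(0)=\frac{\E[Ze^{-Z^2/2}W]}{\E[Z^2e^{-Z^2/2}]}=\frac{\E W^2}{\E[Z^2e^{-Z^2/2}]}>0.
\]
On these two coordinates, matching both solutions means
\[
\Var_\Sigma(Z)=1,\qquad\Cov_\Sigma(Z,W)=0,\qquad\Var_\Sigma(W)=(\sigma(b)^2-1)/b^2.
\]
This defines a nondegenerate Gaussian $Q$ that minimizes all terms of $\mathcal S$.

Given $K$, take $b$ so small that $(\sigma(b)^2-1)/b^2>K\,\E W^2$. By Lemma~\ref{lem:solve}(b), there is an $\eta>0$ such that $L_{\mathcal S}(Q',P)\ge L_{\mathcal S}(Q,P)+\eta$ whenever $\Sigma_{Q'}\preceq K\Sigma_P$. Now rescale $Y_v$ by a factor $\lambda>L_{\T\setminus\mathcal S}(Q,P)/\eta$. Since all terms are nonnegative, $Q$ then beats every such $Q'$ by a fixed margin. Hence $I_\T\ge K$.\qed
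\end{proof}

\begin{lemma}[Distinct targets]
Let $d\ge3$, and let $\T$ be admissible with distinct targets. If $\T$ is not a chain, then $I_\T=\infty$.
\end{lemma}
\begin{proof}
Every index $v$ is the target of a term $(v,\C_v)$. Otherwise, changing the variance of $Y_v$ in $\N(0,I)$ would change no term. Write $w\to v$ if $w\in\C_v$. Any two indices are joined by at least one arc. Otherwise, changing their correlation in $\N(0,I)$ would change no term.

If there is no directed cycle of length two or three, the arcs form a linear order and $\T$ is a chain. Suppose that there is a cycle $1\to2\to1$ but none of length three. If $1\to3$, then $3\not\to2$, so $2\to3$, so $3\not\to1$. The same holds with $1$ and $2$ exchanged. After relabeling, it thus suffices to treat the following three cases, in which all sets $\C_v$ are restricted to $\{1,2,3\}$.

\medskip\noindent\textbf{Case 1:} $1\to2\to3\to1$, possibly with further arcs. Define
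\[
r_v(y)=\frac1{\sigma_v}\Big(y_v-\frac1{|\C_v|}\sum_{w\in\C_v}y_w\Big),\qquad\sigma_v^2=1+\frac1{|\C_v|}.
\]
These three forms vanish on $\mathbf 1=(1,1,1)^\top$. No two are proportional, since that would need $\C_v=\{w\}$ and $\C_w=\{v\}$. The functions $\psi(r_v)$ are linearly independent: a linear relation would also hold for the limits $\sign(r_v)$ along rays, which jump on different planes.

Let $X\sim\N(0,I_3)$. The number $\E[\psi(r_v(X))X_w]$ is the same for all $w\in\C_v$. By linear independence, there is a combination $T=\sum_v\beta_v\psi(r_v(X))$ such that $\E[\psi(r_v(X))(X_w+T)]=0$ for all $v$ and $w\in\C_v$. Put $Y=X+T\mathbf 1$. Its law $P$ is symmetric, and $\Sigma_P$ is positive definite because $T$ is bounded. Since $r_v(Y)=r_v(X)\sim\N(0,1)$, each $r_v$ solves its term.

As $n\to\infty$, the conditionals of $\N(0,I+n\mathbf 1\mathbf 1^\top)$ converge to those given by the $r_v$. Thus $\inf L_\T=\sum_t\min\ell_t$. If $I_\T(P)$ were finite, some $\Sigma'$ would match all $r_v$, by Lemma~\ref{lem:solve}(b). If there are only three arcs, this gives $\Sigma'_{vv}=\Sigma'_{ww}+2$ for each arc $w\to v$, which is impossible on a cycle. If there are more, some $w$ has arcs to both other indices. As $r_w$ is a linear combination of the other two forms, we find $\Cov_{\Sigma'}(r_w,Y_w)=0$. But matching $r_w$ gives $\Cov_{\Sigma'}(r_w,Y_w)=\sigma_w>0$. Hence $I_\T(P)=\infty$.

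\medskip
The remaining cases share a construction. Take independent fair signs $\xi_1,\xi_2$ and an independent event $E$ of probability $p$, with complement $E'$ of probability $q=1-p$. Let $\Delta=\xi_2(\mathbf 1_E+\tau\mathbf 1_{E'})$ with $\tau>0$, and let $M$ be $m\xi_1\mathbf 1_E$ or $m\xi_1\mathbf 1_{E'}$. Put $f_1=M+\Delta$ and $f_2=M-\Delta$. This pair is exchangeable. We will choose $m>0$ such that
\begin{equation}\label{eq:cal}
\E\,e^{-f_1^2/2}=2^{-1/2}.
\end{equation}
Since $\psi$ is strictly increasing, averaging over $\xi_1$ or $\xi_2$ shows that $\E[\psi(f_1)M]$ and $\E[\psi(f_1)\Delta]$ are positive. Therefore $\beta=\E[\psi(f_1)f_2]/\E[\psi(f_1)f_1]$ lies in $(-1,1)$. Define $Y_1=f_1-\beta f_2$ and $Y_2=f_2-\beta f_1$. They span the same space as $M$ and $\Delta$, and
\[
\E[\psi(f_1)Y_2]=\E[\psi(f_2)Y_1]=0.
\]
Let $\Sigma$ give $f_1$ and $f_2$ variance $1$ and covariance $\beta$. Then $\Cov_\Sigma(f_1,Y_2)=\Cov_\Sigma(f_2,Y_1)=0$, and
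\begin{equation}\label{eq:delta}
\Var_\Sigma(\Delta)=\frac{1-\beta}2=\frac{\E[\psi(f_1)\Delta]}{\E[\psi(f_1)f_1]}.
\end{equation}
In both cases below, $Y$ is symmetric and $M,\Delta,Y_3$ are linearly independent.

\medskip\noindent\textbf{Case 2:} $\C_1=\{2\}$, $\C_2=\{1\}$, $\C_3=\{1,2\}$. Let $p\to0$. Put $r=\xi_2(z\mathbf 1_{E'}-\mathbf 1_E/p)$, with $z>0$ chosen so that $\E e^{-r^2/2}=2^{-1/2}$. Then $z\to t_0$. Take
\[
\tau=\frac{p\,\psi(1/p)}{q\,\psi(z)}=O(p),\qquad M=m\xi_1\mathbf 1_{E'}.
\]
For small $p$, Equation~\eqref{eq:cal} has a solution $m\in(0,1)$, since its left side tends to $1$ at $m=0$ and to $e^{-1/2}$ at $m=1$. By construction, $\E[\psi(r)\Delta]=\E[\psi(r)M]=0$. Let
\[
Y_3=\Delta+pr=(\tau+pz)\,\xi_2\mathbf 1_{E'}.
\]
The three terms are solved by $f_1,f_2,r$. They are matched if $\Sigma$ gives $r$ variance $1$ and makes it uncorrelated with $f_1,f_2$. We have $\E[\psi(f_1)\Delta]\ge p\psi(1)$ and $|f_1|\le2$. Equation~\eqref{eq:delta} thus gives $\Var_\Sigma(Y_3)\ge\Var_\Sigma(\Delta)\ge p\psi(1)/2$, while $\Var_P(Y_3)=O(p^2)$. By Lemma~\ref{lem:solve}(c), $I_\T(P)\to\infty$.

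\medskip\noindent\textbf{Case 3:} $\C_1=\{2,3\}$, $\C_2=\{1,3\}$, $\C_3=\emptyset$. Let $\tau\to0$, and take $q=2^{-1/2}-\tau^2$ and $M=m\xi_1\mathbf 1_E$. Equation~\eqref{eq:cal} becomes
\[
\frac p2\big(e^{-(m-1)^2/2}+e^{-(m+1)^2/2}\big)=\tau^2+q\big(1-e^{-\tau^2/2}\big).
\]
For small $\tau$, it has a solution $m>1$, and $e^{-(m-1)^2/2}=O(\tau^2)$. Since $\psi(m+1)-\psi(m-1)\le4\varphi(m-1)$, we find
\[
\delta:=\frac{p\,(\psi(m+1)-\psi(m-1))}{2q\,\psi(\tau)}=O(\tau).
\]
Let $Y_3=\xi_2(\mathbf 1_E-\delta\mathbf 1_{E'})$. The choice of $\delta$ gives $\E[\psi(f_1)Y_3]=\E[\psi(f_2)Y_3]=0$, so $f_1$ and $f_2$ solve the first two terms. The third is solved by $Y_3/\sigma$, where
\[
pe^{-1/2\sigma^2}+qe^{-\delta^2/2\sigma^2}=2^{-1/2}.
\]
This forces $e^{-1/2\sigma^2}\ge\tau^2$, that is, $\sigma^2\ge1/(4\ln(1/\tau))$. All three solutions are matched if $\Sigma$ gives $Y_3$ variance $\sigma^2$ and makes it uncorrelated with $f_1,f_2$. The linear form $\Delta-Y_3=(\tau+\delta)\xi_2\mathbf 1_{E'}$ then has fitted variance at least $\sigma^2$ and true variance $O(\tau^2)$. By Lemma~\ref{lem:solve}(c), $I_\T(P)\to\infty$.\qed
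\end{proof}

\subsection{Standardized targets}\label{app:std}
\begin{proof}[of Theorem~\ref{thm:std}(a)]
Let $H=\{y\in\R^4:\sum_iy_i=0\}$. For $|\rho|<1$, put $r_{ij}=(y_i-\rho y_j)/\sqrt{1-\rho^2}$ and
\[
g^\rho=\Big(1,\ \sum_ie^{-y_i^2/2},\ \sum_{i\ne j}e^{-r_{ij}^2/2},\ \sum_{i\ne j}\psi(r_{ij})y_j\Big).
\]
Suppose that a symmetric, exchangeable distribution $P_0$ on $H$ satisfies
\begin{equation}\label{eq:moments}
\E_{P_0}\,g^\rho=(1,\ 4/\sqrt2,\ 12/\sqrt2,\ 0).
\end{equation}
Then the forms $y_i$ and $r_{ij}$ satisfy~\eqref{eq:solve} for all terms of $\T_0$. For $\rho_0=-1/3$, one such distribution is the centered Gaussian $\gamma$ on $H$ with unit variances and correlations $\rho_0$.

The four components of $g^{\rho_0}$ are linearly independent on $H$. Indeed, the first three are bounded, while the fourth is asymptotic to $3n$ at $n(3,-1,-1,-1)$. The first three tend to $(1,0,3)$ along this ray, to $(1,2,2)$ along the ray through $(1,-1,0,0)$, and to $(1,0,0)$ along a generic ray. Being analytic, the components are also independent on the unit ball $B$ of $H$.

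Now give $P_0$ the density $1+\mathbf 1_B\,\beta^\top g^{\rho_0}$ with respect to $\gamma$. Equation~\eqref{eq:moments} is a linear system for $\beta\in\R^4$ that depends continuously on $\rho$. At $\rho_0$, its matrix is an invertible Gram matrix and its solution is $0$. For some $\rho$ slightly above $\rho_0$, the solution is therefore so small that the density is positive.

The matrix $\Sigma$ with unit diagonal and off-diagonal entries $\rho$ is positive definite and matches all $y_i$ and $r_{ij}$. Equation~\eqref{eq:solve} also holds under $\N(0,\Sigma)$, and hence under $P=(1-\eps)P_0+\eps\N(0,\Sigma)$. Since $\Var_P(\sum_iY_i)=\eps\Var_\Sigma(\sum_iY_i)$, Lemma~\ref{lem:solve}(c) gives $I_{\T_0}(P)\ge1/\eps$. Padding and rescaling to unit variances preserve this conclusion.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:std}(b)]
Fix $0<K<K_d$, and let $W$ be a random vector from Appendix~\ref{app:lower} whose chain fit $\N(0,\Sigma^*)$ has $\Sigma^*\not\preceq K\Sigma_W$. Let $\ell_k(b,\sigma)$ be its $k$th chain term, with intercept zero. Define the polynomial $w(x)=\sum_kW_kx^{k-1}$, and let $Y_i$ be $w(\delta i)$ divided by its standard deviation. Then $Y$ is standardized, and it is an invertible linear image of $W$. For fixed covariance, $L_\T$ is convex and even in the predicted mean, so we may restrict to centered predictions. We describe them by the covariance matrix $\Gamma$ that they assign to $W$.

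Call $k=|\C|+1$ the \emph{level} of a term $t=(v,\C)$. List the nodes $\delta i$ for $i\in\C$, followed by $\delta v$. Let $W^t_j$ be the divided difference of $w$ at the first $j$ nodes. Then
\begin{equation}\label{eq:newton}
W_j^t=W_j+\sum_{l>j}O(\delta^{l-j})\,W_l .
\end{equation}
By Newton's interpolation formula, $W^t_{<k}$ spans the same space as $Y_\C$. Modulo this space, $w(\delta v)$ equals $\delta^{k-1}\prod_{i\in\C}(v-i)\,W_k^t$. Hence the term contributes
\[
\omega_t(\delta)\,\delta^{k-1}\,\ell_t^\delta(\theta(\Gamma^t)),\qquad\ell_t^\delta(b,\sigma)=\E\,G(W_k^t-b^\top W_{<k}^t,\sigma).
\]
Here $\omega_t(\delta)$ has a positive limit, $\Gamma^t$ is the covariance that $\Gamma$ assigns to $(W_1^t,\dots,W_k^t)$, and $\theta(\Gamma^t)=(b,\sigma)$ are the regression parameters of its last variable on the others. As $\delta\to0$, we have $\ell_t^\delta\to\ell_k$ locally uniformly, and the same holds for the gradients on $\{\sigma>0\}$.

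Suppose that the inflation of $Y$ is below $K$ for all $\delta$. Choose $\Gamma_\delta\preceq K\Sigma_W$ with a score within $\delta^d$ of the infimum. Along a subsequence, $\Gamma_\delta\to\Gamma_0$. We show by induction on $k$ that $\Gamma_0$ and $\Sigma^*$ have the same leading $k\times k$ block. For $k=d$, this contradicts $\Sigma^*\not\preceq K\Sigma_W$.

Assume the claim for $k-1$. Let $\tilde\Gamma_\delta$ be $\Sigma^*$ with its leading block of size $k-1$ replaced by that of $\Gamma_\delta$. It tends to $\Sigma^*$, so it is eventually positive definite. We compare its score with that of $\Gamma_\delta$.
\begin{itemize}
\item For a term of level $j<k$, Equation~\eqref{eq:newton} gives $\Gamma_\delta^t-\tilde\Gamma_\delta^t=O(\delta^{k-j})$. Both matrices tend to a leading block of $\Sigma^*$, at which $\theta$ is smooth and $\nabla\ell_j$ vanishes. The two contributions thus differ by $o(\delta^{k-1})$.
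\item A term of level above $k$ is nonnegative at $\Gamma_\delta$ and $O(\delta^k)$ at $\tilde\Gamma_\delta$.
\item For a term of level $k$, both $\ell_t^\delta(\theta(\tilde\Gamma_\delta^t))$ and $\inf\ell_t^\delta$ tend to $\min\ell_k$.
\end{itemize}
Dividing by $\delta^{k-1}$, the near-optimality of $\Gamma_\delta$ gives $\ell_t^\delta(\theta(\Gamma_\delta^t))\to\min\ell_k$ for every term of level $k$. Such a term exists, since $\T$ contains a chain. By convex limits, $\theta(\Gamma_\delta^t)$ tends to the minimizer of $\ell_k$. These parameters and the block of size $k-1$ determine $\Gamma_\delta^t$ continuously. As $\Gamma_\delta^t$ tends to the leading $k\times k$ block of $\Gamma_0$, the claim for $k$ follows.\qed
\end{proof}

\subsection{Gaussian mixtures}\label{app:mix}
\begin{proof}[of Theorem~\ref{thm:mix}]
Fix $0<K<K_d$, and take $P$ and its fit $Q^*$ from Appendix~\ref{app:lower}. Let $\ell_j$ be the $j$th chain term. Choose compact neighborhoods $U_j\subset\{\sigma>0\}$ of the minimizers, such that all Gaussians with parameters in $U_1\times\dots\times U_d$ have $\Var(Y_d)>K$. Put
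\[
\eta_j=m^{-2}\Big(\inf_{\theta\notin\operatorname{int}U_j}\ell_j(\theta)-\min\ell_j\Big)>0.
\]
Let $P_n$ and $Q_n^*$ be the equal mixtures of the translates of $P$ and $Q^*$ by $kne_1$, for $k=1,\dots,m$. Call a mixture \emph{$j$-good} if its components can be labeled such that the $k$th has weight at least $1/(2m)$ and, translated by $-kne_1$, has its first $j$ parameter vectors in $U_1,\dots,U_j$. Every mixture counts as $0$-good. A $d$-good mixture has $\Var(Y_d)>K$.

For $j\ge2$, let $\Lambda_j(Q)$ be the $j$th term of $L_\T(Q,P_n)$, and let $\Lambda_j^*=\min\ell_j$. Writing $F$ for CDFs of the first coordinate, let $\Lambda_1(Q)=\int(F_Q-F_{P_n})^2$ and $\Lambda_1^*=m^{-1}\int(F_{Q^*}-F_P)^2$. The first term differs from $\Lambda_1(Q)$ by a quantity independent of $Q$. We claim, along any sequence $n\to\infty$:
\begin{enumerate}
\item[(i)] $\limsup\Lambda_j(Q_n^*)\le\Lambda_j^*$.
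\item[(ii)] If the $Q_n$ are $(j-1)$-good, then $\liminf\Lambda_j(Q_n)\ge\Lambda_j^*$. If, in addition, they are not $j$-good, then $\liminf\Lambda_j(Q_n)\ge\Lambda_j^*+\eta_j$.
\end{enumerate}

For $j=1$, (i) holds because distant translates of an $L^2$ function are asymptotically orthogonal. For $j\ge2$, consider an observation $y+kne_1$. The conditional weight of each component other than the $k$th is at most $\pi_n=\min\{1,e^{-cn^2+Cn|y|}\}$, for constants $c,C>0$. As CRPS is convex in the prediction and $G$ is Lipschitz in $x$, these components add $O(n\pi_n)$ to the score. This tends to zero and is $O(1+|y|)$ uniformly in $n$, so dominated convergence gives (i).

For (ii), we may assume that $\Lambda_j(Q_n)$ has a finite limit, and pass to subsequences freely. Let $j=1$. The weights converge. For each component and each $k$, the CDF at $kn+z$ converges for almost all $z$. If the translated parameters stay bounded, the limit is a possibly degenerate Gaussian CDF. This happens for at most one $k$, and otherwise the limit is constant. Let $H_k$ be the limit of $F_{Q_n}(kn+\cdot)$. By Fatou's lemma,
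\[
\sum_k\int\Big(H_k-\frac{k-1+F_P}m\Big)^2\le\lim\Lambda_1(Q_n).
\]
Each $H_k$ thus rises from $(k-1)/m$ to $k/m$. So each $k$ receives exactly one component, with limiting weight $1/m$ and limiting parameters $\theta_k$. The left side is then $\Lambda_1^*+m^{-2}\sum_k(\ell_1(\theta_k)-\min\ell_1)$, which proves (ii).

Let $j\ge2$. By compactness of $U_1,\dots,U_{j-1}$, the conditional weight of the $k$th component at $y+kne_1$ tends to $1$ for every $y$. If its translated $j$th parameter vector diverged, then, along a subsequence on which its direction converges, the conditional CDF would tend to a constant for almost all $y$. Fatou's lemma would give $\Lambda_j(Q_n)\to\infty$. So these parameters have limits $\theta_k$, and Fatou's lemma gives $\lim\Lambda_j(Q_n)\ge m^{-1}\sum_k\ell_j(\theta_k)$. This proves (ii).

Finally, rescale the coordinates by factors $\lambda_j>0$ with $\lambda_j\eta_j>\sum_{i>j}\lambda_i\Lambda_i^*$. Up to a constant, the score becomes $\sum_j\lambda_j\Lambda_j$. If the inflation were below $K$ for all $n$, there would be mixtures $Q_n$ within $1/n$ of the infimum that are not $d$-good. Along a subsequence, they are $(j-1)$-good but not $j$-good, for one fixed $j$. By (ii), the lower limit of their scores is at least $\sum_{i\le j}\lambda_i\Lambda_i^*+\lambda_j\eta_j>\sum_i\lambda_i\Lambda_i^*$. This contradicts (i).\qed
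\end{proof}

\subsection{Other univariate scoring rules}\label{app:scores}
For CRPS, (R1) follows from~\eqref{eq:G}, (R2) from convexity and the positive definite Hessian, and (R3) from nonnegativity. Now let $S$ be any regular score, and put $\psi_S(y)=-\partial_\mu s(0,1,y)$ and $\alpha=\partial_\mu^2D(0,1)>0$. Below, $|\cdot|$ is the Euclidean norm, and all constants are independent of $d$, $j$ and $\eps$.

Let $P$ be $\eps$-normal with $\eps\le1$, and let $X=Y_{<j}$. The coordinates of $X$ are martingale differences with unit variance and uniformly bounded moments. Burkholder's inequality~\cite{burkholder} states that $\|\sum b_iX_i\|_p\le C_p\|(\sum b_i^2X_i^2)^{1/2}\|_p$ for $p\ge2$. Combined with Minkowski's inequality, and then with the Paley--Zygmund inequality, it gives
\begin{equation}\label{eq:pz}
\|a+b^\top X\|_p\le C_p'\,|(a,b)|,\qquad\mathbb P\big(|a+b^\top X|\ge\tfrac12|(a,b)|\big)\ge c_0>0.
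\end{equation}
Write the conditional density of $Y_j$ as $\varphi(y)(1+\eps g(X,y))$, with $|g|\le1$.

\begin{lemma}[One regression step]\label{lem:step}
For small enough $\eps$, the $j$th term of the chain built from $S$ has a unique minimizer $(a,b,\sigma)$. It satisfies $|(a,b,\sigma-1)|\le C\eps$ and
\[
\big|\alpha b-\eps\,\E[g(X,Z)\psi_S(Z)X]\big|\le C\eps^2.
\]
\end{lemma}
\begin{proof}
Put $\vartheta=(a,b,\sigma-1)$. Up to a constant, the term is $L=L_0+\eps L_1$, where
\[
L_0(\vartheta)=\E\,D(a+b^\top X,\sigma),\qquad L_1(\vartheta)=\E[g(X,Z)\,s(a+b^\top X,\sigma,Z)].
\]
By (R2) and~\eqref{eq:pz}, $L_0\ge c\min\{1,|\vartheta|^2\}$. By (R3), $|L_1|\le A(1+L_0)$. Hence $L(\vartheta)\le L(0)$ implies $(1-\eps A)L_0(\vartheta)\le2\eps A$, and so $|\vartheta|\le C\sqrt\eps$.

By (R1), \eqref{eq:pz} and H\"older's inequality, the first three derivatives of $L_0$ and $L_1$ have bounded operator norms on $|\vartheta|\le1/2$. We have $\nabla L_0(0)=0$. Since $\E X=0$ and $\E XX^\top=I$, the Hessian $\nabla^2L_0(0)$ is block diagonal, with the block $\nabla^2D(0,1)$ for $(a,\sigma)$ and the block $\alpha I$ for $b$. By (R2), its eigenvalues are at least $2/A$. For small $\eps$, the function $L$ is therefore strongly convex on $|\vartheta|\le C\sqrt\eps$, and it has a unique global minimizer. At this point,
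\[
0=\nabla^2L_0(0)\vartheta+\eps\nabla L_1(0)+O(|\vartheta|^2+\eps|\vartheta|).
\]
This gives $|\vartheta|\le C\eps$, so the error term is $O(\eps^2)$. The $b$-block of the equation is the last claim.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:scores}]
By Lemma~\ref{lem:step}, the fit is unique, with $|b_j|\le C\eps$ and $\sigma_j\le2$. The $i$th column $x$ of its Cholesky factor has $x_{<i}=0$, $x_i=\sigma_i$, and $x_j=b_j^\top x_{<j}$ for $j>i$. Hence $|x|^2\le4(1+C^2\eps^2)^d$. Summing over the columns bounds the trace of $\Sigma_Q$, which proves the upper bound.

For the lower bound, note that $1,y,y^2,\psi_S$ are linearly independent in $L^1(\varphi)$. By duality, there is a function $h$ with $|h|\le1$ such that
\[
\E[h(Z)Z^k]=0\ \text{ for }k=0,1,2,\qquad\kappa:=\E[h(Z)\psi_S(Z)]>0.
\]
We construct $P$ and the first column $x$ of the fitted Cholesky factor together. Let $Y_1\sim\N(0,1)$, so that $x_1=\sigma_1=1$. Given the law of $X=Y_{<j}$ and the vector $x_{<j}$, let $V=x_{<j}^\top X/|x_{<j}|$, and let $\nu$ be a median of $V$. Define the conditional density of $Y_j$ by
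\[
g(X,y)=\sign(V-\nu)\,h(y).
\]
This keeps the distribution $\eps$-normal. Since $V$ has a density, $\E\sign(V-\nu)=0$, and so $Y_j\sim\N(0,1)$. By~\eqref{eq:pz}, $\E[\sign(V-\nu)V]=\E|V-\nu|\ge c_0/2$. For $x_j=b_j^\top x_{<j}$, Lemma~\ref{lem:step} now gives
\[
\alpha x_j\ge(\eps\kappa c_0/2-C\eps^2)\,|x_{<j}|.
\]
For small $\eps$, we conclude that $x_j^2\ge c\eps^2|x_{<j}|^2$ for all $j\ge2$. Therefore $\Var_Q(Y_d)\ge x_d^2\ge c\eps^2(1+c\eps^2)^{d-2}$.\qed
\end{proof}

\end{document}
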